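# The Price of Compounding in Open Proof-of-Stake Systems under Partial Synchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proof-of-stake (PoS) protocols for partially synchronous networks are proved secure on the assumption that the adversary always holds less than one third of the stake. But the protocol's own rewards move stake. We determine exactly how much *initial* adversarial stake can be tolerated, over all protocols and reward rules, in an open system. In such a system, stake may move to fresh accounts between epochs, owners are hidden, and each epoch's rewards are settled among that epoch's accounts. The adversary controls message delays but never makes a net purchase. Our only condition on rewards is that staying silent through a synchronous epoch $k$ costs it a fraction $\lambda_k$ of its share.

The optimal threshold is given by the mean dynamics of the always-match urn, which Fanti et al. introduced to bound selfish mining. Let $\Lambda$ be the sum of $\lambda_k$ over the infinitely many epochs in which the network may be disrupted. If silence must be costly for holdings up to one third, the threshold is $1/(3+\Lambda+O(\log(1+\Lambda)))$. If $\Lambda=\infty$ it is zero, even when only very small holdings must be deterred. A new *throttled* reward function attains the threshold without knowing which epochs are disrupted. Under honest behavior, we also prove a tight trade-off between equitability and the number of accounts that speak.

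## 1 Introduction

In a PoS system, one token serves as both voting power and payment for voting. Analyses of consensus concentrate on the first role. They assume that the adversary's share stays below one third, and deduce that the ledger is safe however long the network misbehaves [2, 3, 4]. Because of the second role, that share is an output of the protocol being analyzed.

Fanti et al. [1] studied this feedback, which they call *compounding*, in a chain-based protocol. They showed that geometric block rewards minimize the variance of an honest party's share. They also showed that a strategic party can grow its share, and bounded the growth by an urn process called always-match-1 (AM-1). They left open how to handle stake that changes hands, how to protect against strategic parties, and how equitable other protocols are.

We ask how much of the damage from compounding is unavoidable when the designer may choose the whole protocol.

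For example, suppose that validators are paid for taking part, and that an adversary with a fraction $v$ of the stake delays the messages of another fraction $v$. The protocol cannot wait for the victims, because they might be the adversary. For the same reason it cannot pay them. The adversary therefore collects $v/(1-v)$ of the reward, and can silence a slightly larger group next time. A protocol could try to compensate by remembering who was silenced, but this record is useless once stake has moved to new accounts. Suppose that the adversary can continue while the supply gradually doubles. We show that the best possible protocol then tolerates an initial share of about $0.252$. After a tenfold increase it tolerates about $0.167$.

Our contributions, all in the open model of Section 2, are as follows.

1. We determine the exact resilience of PoS protocols that enforce participation, for every reward schedule and every infinite set of epochs in which the network may be disrupted (Theorem 2).
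2. We give one attack that works against all such protocols, including randomized and history-dependent ones (Theorem 3). The adversary's accounts follow the protocol until the last epoch.
3. We introduce the throttled reward function, which matches the attack (Theorem 4). It is optimal for all patterns of disruption simultaneously.
4. We evaluate the threshold (Corollary 5). In particular, if rewards are minted only to participants, the supply is unbounded, and any epoch may be disrupted, then no positive initial share can be tolerated.
5. Under honest behavior, we find the best equitability achievable with a given number of speakers per epoch (Theorem 1). With one speaker, the geometric lottery of [1] is optimal among all protocols that dilute silent accounts.

Section 2 gives the model. Sections 3 and 4 treat honest and strategic behavior. Section 5 evaluates the threshold, and Section 6 discusses its scope. The longer proofs are in the appendix.

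### 1.1 Related work

Roşu and Saleh [10] continued the study of honest compounding. Ferreira and Weinberg [9] showed by simulation that a profitable deviation can compound into a dominant share. FruitChains [11] and Colordag [12] limit strategic gains, assuming bounded delays and mining power that does not depend on rewards.

Dwork, Lynch and Stockmeyer [2] proved that one third is the exact threshold for a fixed set of parties under partial synchrony. Lewis-Pye and Roughgarden [3] and Komatovic et al. [4] attain it in PoS, assuming that the bound on the adversary's stake holds throughout. An impossibility result in [3] shows that an adversary can also gain stake by controlling which transfers are confirmed. In our model, transfers never raise its share.

The closest work concerns the ambiguity between slow and absent validators. Amoussou-Guenou et al. [6] show that, under partial synchrony, committee rewards can be fair only eventually. Pavloff et al. [5] show that Ethereum's inactivity penalties can carry an adversary past one third, and Tas et al. [7] show that such penalties can fall on honest validators. Stake-bleeding attacks [8] compound rewards on a private fork. To our knowledge, no earlier work identifies the best threshold over all protocols or gives a reward rule that attains it.

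We borrow several ideas. The ratio $v/(1-v)$ is familiar from selfish mining [13] and from asynchronous agreement on a common subset [14]. The last step of our attack is the partition argument of [2]. Lowering everyone's reward when participation falls was discussed by Buterin [15].

## 2 Models and Notation

### 2.1 An open PoS model

A *table* is a finite set of accounts with nonnegative rational weights that sum to one. The weights are fractional stakes, and $w(Y)$ is the weight of a set $Y$ in table $w$. Each account is honest or belongs to the adversary $A$. Initially $A$ holds a rational fraction $v_0=\alpha<1$. Epoch $k=1,2,\dots$ has three steps.

- **Trading.** $A$ chooses an opening table of fresh accounts with positive weights, and their owners, subject to holding at most $v_{k-1}$ itself. It also gives each account an input bit, which represents a choice between two conflicting payments.
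- **Setup.** A trusted dealer, specified by the protocol, gives each account the table and an initial state. The dealer may be randomized, may keep state, and may use all earlier tables, messages and decisions. It is not told the owners or the inputs.
- **Consensus.** The accounts exchange messages in rounds over authenticated channels. Honest accounts follow the protocol, which may be randomized. $A$ controls its own accounts, sees all messages and decisions, and schedules deliveries. Each honest account must decide a bit and a new table on the same accounts.

We write $v_k$ for the weight of $A$ in the decided table. The next epoch starts at any time after all honest accounts have decided, as chosen by $A$. An epoch is *timely* if every message arrives within a known bound of $\Delta\ge1$ rounds, and *disrupted* otherwise.

An epoch *fails*, and the execution ends, if any of the following happens:

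- two honest accounts decide differently;
- all honest accounts have the same input, and one decides the other bit;
- an honest account never decides, although delivery is timely from some round on;
- the decided table leaves the honest accounts with nothing.

### 2.2 Modeling assumptions

Stake is frozen within an epoch and free between epochs, as proposed in [1, Section 6.1]. An epoch should be read as a whole lock-up period, including any grace period for late votes. We let $A$ choose the trades because security should hold whatever transfers honest users make. Owners are hidden because tokens can pass through an exchange.

The dealer covers key distribution, shared randomness and handover between committees. It strengthens our impossibility results. Our own protocol uses it only to pass on one number, which can be computed from past tables.

### 2.3 Rewards

Suppose that $r(k)$ tokens are minted in epoch $k$, bringing the supply to $S(k)$. An account that receives none of them has its weight multiplied by $1-\lambda_k$, where
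$$\lambda_k=r(k)/S(k).$$
Since $S(0)/S(k)=\prod_{j\le k}(1-\lambda_j)$, the supply is unbounded exactly when $\sum_k\lambda_k=\infty$. The geometric reward function of [1] dispenses $R\cdot S(0)$ tokens over $T$ epochs, and has $\lambda_k=1-(1+R)^{-1/T}$.

We fix rational numbers $\lambda_k\in[0,1)$; geometric rewards are understood up to arbitrarily fine rounding. We also fix a rational $\kappa\in(0,1/3]$, the largest holding that must be deterred from idling.

**Definition 1.** A protocol *enforces participation* if the following holds. Suppose that $A$ opens epoch $k$ with a fraction $y\le\kappa$, having resolved to send nothing and to keep the epoch timely. Then
$$\mathbb E[v_k]\le(1-\lambda_k)\,y,$$
where the expectation is conditional on what $A$ saw before the setup and on the epoch not failing.

Any rule that mints $r(k)$ and pays none of it to silent accounts qualifies. The definition also allows lotteries, penalties and burning. It requires nothing in disrupted epochs.

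### 2.4 Resilience

Let $E$ be an infinite set of epochs. An *$(\alpha,E)$-adversary* starts with $v_0=\alpha$ and disrupts only epochs in $E$. Taking $E$ to be all epochs corresponds to partial synchrony.

**Definition 2.** The *resilience* $\alpha^*$ is the supremum of those $\alpha$ for which, for every $\delta>0$, some protocol enforces participation and fails with probability at most $\delta$ against every $(\alpha,E)$-adversary. The supremum of the empty set is zero.

## 3 Equitability under Honest Behavior

In this section all epochs are timely, and $A$ is an honest party with $0<v_0<1$. We call a protocol *$\varepsilon$-equitable* over $T$ epochs if
$$\mathbb E[(v_T-v_0)^2]\le\varepsilon\,v_0(1-v_0)$$
under all trades, possibly randomized, that preserve the fraction of $A$. When $\mathbb E[v_T]=v_0$, this is the normalized variance of [1].

**Theorem 1.** *Suppose that, for every history and every opening table with at least two accounts, a protocol has two properties in epoch $k$.*

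1. *If all accounts follow it, they decide a common table, and the expected number of accounts that send a message is at most $m_k$, where $m_k>0$.*
2. *If one account is silent and the rest follow it, the rest decide a common table in which the silent account keeps, in expectation, at most $1-\lambda_k$ of its weight.*

*If the protocol is $\varepsilon$-equitable over $T$ epochs, then*
$$\varepsilon\ \ge\ 1-\prod_{k=1}^T\Big(1-\frac{\lambda_k^2}{m_k}\Big)\ \ge\ 1-\exp\Big(-\frac{(\sum_{k\le T}\lambda_k)^2}{\sum_{k\le T}m_k}\Big).$$
*For integers $m_k$, some protocol with both properties attains the first bound.*

Intuitively, an account that is not asked to speak looks like one that refuses to. It must be diluted, so the whole reward falls on the speakers.

For $m_k=1$, the first bound is the variance formula of [1, Lemma 1]. By [1, Theorem 1], geometric rewards minimize that formula for given $R$ and $T$. They are therefore optimal among all one-speaker protocols with these properties.

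### 3.1 Proof of Theorem 1

Open epoch $k$ with $N$ equal accounts, where $N$ is large and $vN$ is an integer for $v=v_{k-1}$. Give $A$ a uniformly random set $X$ of $vN$ accounts. Condition on the past. The decided table $w$ is independent of $X$.

Let $I_i$ indicate that account $i$ speaks. When $I_i=0$, the other accounts see the same execution as when $i$ is deliberately silent. Hence $\mathbb E[w_i(1-I_i)]\le(1-\lambda_k)/N$. Summing over $i$ gives $\mathbb E\sum_iw_iI_i\ge\lambda_k$. By Cauchy–Schwarz, $\mathbb E\sum_iw_i^2\ge\lambda_k^2/m_k$.

Given $w$, the fraction $v_k=w(X)$ has mean $v$ and variance
$$v(1-v)\,\frac{N\sum_iw_i^2-1}{N-1}\ \ge\ v(1-v)\Big(\sum_iw_i^2-\frac1N\Big).$$
Therefore $\mathbb E[v_k(1-v_k)]\le v(1-v)(1-\lambda_k^2/m_k+1/N)$. Iterate, use
$$\mathbb E[(v_T-v_0)^2]=v_0(1-v_0)-\mathbb E[v_T(1-v_T)],$$
and let $N\to\infty$. This gives the first bound. The second follows from $1-t\le e^{-t}$ and Cauchy–Schwarz.

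For tightness, draw $m_k$ speakers independently in proportion to stake, redrawing any that stay silent, and split the reward equally among the draws. Under honest behavior, $v_k$ has conditional mean $v$ and conditional variance exactly $v(1-v)\lambda_k^2/m_k$. ∎

## 4 Strategic Behavior

The loss in Theorem 1 disappears if everyone speaks. We now show that the loss caused by a strategic party cannot be removed by more communication.

### 4.1 The exact threshold

In the AM-1 urn of [1], an adversary with fraction $b$ wins a draw with probability $b$, and each win cancels one honest reward. On average it collects $b/(1-b)$ of the net issuance. Accordingly, define
$$F_k(b)=b\Big(1+\lambda_k\frac{m}{1-m}\Big),\qquad m=\min\{b,\kappa\}.$$
For $b\le\kappa$, this equals $(1-\lambda_k)b+\lambda_k\,b/(1-b)$. For a set $D$ of epochs, define $b_k=b_k(\alpha,D)$ by
$$b_0=\alpha,\qquad b_k=\begin{cases}F_k(b_{k-1})&k\in D,\\ b_{k-1}&k\notin D.\end{cases}\tag{1}$$
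These numbers are nondecreasing in $k$, $\alpha$ and $D$.

**Theorem 2.** *In the open model, for every schedule $(\lambda_k)$, every $\kappa\in(0,1/3]$ and every infinite $E$,*
$$\alpha^*=\sup\{\alpha\ge0:\ b_k(\alpha,E)<1/3\ \text{ for all }k\}.$$

We derive it from an attack and a matching protocol.

### 4.2 An attack on every protocol

Fix a rational $c_0\le1/3$ with $0<c_0<\alpha$, and put $c_k=\min\{1/3,\,b_k(c_0,E)\}$. This is a target that the adversary tries to stay above.

**Theorem 3.** *Suppose that $c_K=1/3$ and $K+1\in E$. Consider any protocol that enforces participation against $(\alpha,E)$-adversaries. Let $\delta_0$ bound the probability that any such adversary makes it fail in a timely epoch. Then some $(\alpha,E)$-adversary makes it fail with probability at least $p-(K+2)\delta_0$, where $p=\alpha-c_0$.*

*If no table decided in any epoch $k$ leaves an account less than $1-\lambda_k$ of its opening weight, then one may also take*
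$$p=1-\exp\Big(-\frac{8(\alpha-c_0)^2}{9\sum_{k\le K}\lambda_k^2}\Big).$$
*(Proof in Appendix A.)*

The extra condition holds when the protocol only mints, and mints no more than the schedule allows. For geometric rewards, $\sum_k\lambda_k^2\le\ln^2(1+R)/T$. The small rewards that make honest play equitable thus also make the attack reliable.

In each epoch the adversary hides in a random set of equal accounts and cuts off a set $Y$ of honest ones. It could have afforded to own $Y$ and keep it silent, so the protocol must proceed and dilute $Y$. On reaching one third, the adversary splits the honest accounts. It disrupts at most $K+1$ epochs, and all delays in its successful runs are finite. A sufficiently late stabilization time therefore costs it arbitrarily little probability.

### 4.3 The throttled reward function

We use the following result of [2]. For $n>3t$, there is a deterministic binary agreement protocol for $n$ processors of which at most $t$ are Byzantine. Honest processors never decide differently, and if their inputs are equal they can decide only that input. They all decide if delivery is eventually timely. Since weights are rational, an account of weight $j/n$ can play $j$ processors.

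Our protocol keeps a public counter, starting at $a_0=\alpha$. Epoch $k$ runs as follows.

1. Every account sends a heartbeat to all accounts and waits $\Delta$ rounds.
2. The accounts run one agreement on the input bit. They also run one agreement for each account $i$, voting 1 if its heartbeat arrived. Account $i$ is *present* if the outcome is 1, and *absent* otherwise. Let $s$ be the absent weight.
3. If $s=1$, the table and the counter are unchanged. Otherwise put
$$\sigma=\min\{s,a_{k-1},\kappa\},\qquad g=1+\lambda_k\frac{\sigma}{1-\sigma},\qquad \mu=\lambda_k\,\frac{\sigma}{1-\sigma}\cdot\frac{1-s}{s},$$
with $\mu=\lambda_k$ when $s=0$. Mint a fraction $\mu$ of the new supply, and divide it among the present accounts in proportion to stake. Set $a_k=g\,a_{k-1}$.

Step 3 multiplies absent weights by $1-\mu$, and present weights by $1-\mu+\mu/(1-s)=g$. The counter is thus the share of an imaginary holder who started with $\alpha$ and was always present. If more stake than that is absent, some of it is honest, and the protocol cuts the reward.

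**Theorem 4.** *Run the throttled protocol with $0<\alpha<1/3$. Consider any execution in which $A$ starts with at most $\alpha$. Let $D$ be its set of disrupted epochs, and let $b_k=b_k(\alpha,D)$. For every $k\ge0$ with $b_k<1/3$:*

1. *$v_k\le b_k$, and epoch $k+1$ does not fail;*
2. *if epoch $k+1$ is timely, no honest account loses weight in it;*
3. *if, in addition, $A$ opens that epoch with at most $\kappa$, then every silent account has its weight multiplied by exactly $1-\lambda_{k+1}$.*

*(Proof in Appendix B.)*

The protocol is told neither $E$ nor $D$, and this is the difficulty in the proof. The adversary can raise the counter by being absent in timely epochs, which loosens the throttle in later disruptions. We show that it never gains more from this than it loses.

### 4.4 Proof of Theorem 2

Let $\beta\le1/3$ be the supremum in the statement. If $0<\alpha<\beta$, then $b_k(\alpha,D)<1/3$ for all $k$ and all $D\subseteq E$. By Theorem 4, the throttled protocol enforces participation and never fails.

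Now let $\alpha>\beta$. If $\beta<1/3$, choose a rational $c_0$ with $\beta<c_0<\min\{\alpha,1/3\}$. Otherwise take $c_0=1/3$. In both cases $c_K=1/3$ for all large $K$. Since $E$ is infinite, we can arrange that $K+1\in E$.

Suppose that a protocol enforces participation and fails with probability at most $\delta$. Theorem 3 gives $\delta\ge\alpha-c_0-(K+2)\delta$. Hence $\delta\ge(\alpha-c_0)/(K+3)$, a positive bound that does not depend on the protocol. ∎

## 5 Practical Parameter Selection

The threshold depends on the schedule mainly through
$$\Lambda=\sum_{k\in E}\lambda_k.$$
This is the total reward exposed to disruption, with each epoch's reward measured as a fraction of the supply at that time.

**Corollary 5.**

*(a) For every $\kappa$, we have $\alpha^*>0$ if and only if $\Lambda<\infty$.*

*(b) If $\kappa=1/3$ and $\Lambda<\infty$, then*
$$3+\Lambda\ \le\ \frac1{\alpha^*}\ \le\ 3+\Lambda+\ln(1+\Lambda/2).$$

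*(c) Let $\kappa=1/3$ and let $E$ be all epochs. Pay geometric rewards with total $R$ over $T$ epochs, and nothing afterwards. As $T\to\infty$, $\alpha^*$ tends to the root in $(0,1/3]$ of*
$$\frac1\alpha+\ln(3\alpha)=3+\ln(1+R).$$
*(Proof in Appendix C.)*

By (b), the classical condition $n>3t$ becomes roughly $n>(3+\Lambda)t$. By (a), a constant reward paid forever has zero resilience under partial synchrony, although its inflation rate tends to zero.

For comparison, consider the unthrottled rule that pays the full reward whenever more than two thirds of the stake is present. By delaying the heartbeats of almost one third of the stake, $A$ multiplies its share by almost $1+\lambda_k/2$ in each epoch. In the limit of (c), this rule tolerates at most $\frac13(1+R)^{-1/2}$. Throttling replaces this polynomial decay by a logarithmic one.

| Supply growth $1+R$ | 1 | 2 | 10 | 1000 |
|---|---|---|---|---|
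| Throttled (optimal) | 0.333 | 0.252 | 0.167 | 0.089 |
| Unthrottled (at most) | 0.333 | 0.236 | 0.105 | 0.011 |

## 6 Discussion

### 6.1 Time scales

The attack is slow when rewards are small. At 3% annual issuance, a week of disruption adds less than $0.001$ to $\Lambda$. Theorem 4 shows that the throttled protocol loses very little to such outages, however much it mints in timely epochs. The loss is substantial when disruption is persistent, when early inflation is high, or when inactivity penalties make $\lambda_k$ large.

### 6.2 Limits of the model

Both openness and enforced participation are needed. A closed system can vote with its genesis weights and tolerate any share below one third. So can an open system that pays every account whether or not it speaks.

We have not modeled payments to accounts that have already withdrawn, or limits on how much stake can move at once. Late refunds are no immediate remedy, because an idle account can imitate a delayed one and claim them too. We do not determine the exact threshold in these variants.

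## 7 Conclusion

In an open PoS system that enforces participation, the one-third bound on the adversary does not maintain itself. The initial share that can be tolerated is set by recursion (1), the mean dynamics of the AM-1 urn. No protocol in the model does better, and throttled rewards on top of standard Byzantine agreement attain the bound.

Besides the variants in Section 6.2, one question remains. We made silence costly, but did not analyze every deviation open to a rational validator. It would be useful to know whether the same threshold can be attained with honest behavior as a full equilibrium.

## Appendix

### A Proof of Theorem 3

**The strategy.** In epoch $k\le K$, write $v=v_{k-1}$, $c=c_{k-1}$, $\lambda=\lambda_k$ and $m=\min\{c,\kappa\}$. If no epoch has failed, then $v<1$. If $v<c$, the adversary gives up. Otherwise it sets
$$y=\begin{cases}\min\{m,(1-v)/2\}&\text{if }k\in E\text{ and }c<1/3,\\0&\text{otherwise.}\end{cases}$$
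It opens $N$ equal accounts with input 0, where $vN$ and $yN$ are integers. Let $Y$ be the first $yN$ accounts, and $Y^c$ the rest. The adversary owns a uniformly random set $X\subset Y^c$ of size $vN$. Since $v+y<1$, the set $Y^c$ contains an honest account.

All accounts, including those in $X$, follow the protocol. Messages between $Y$ and $Y^c$ are held until every account in $Y^c$ has decided. All other messages, and all later ones, take one round. The next epoch starts when all accounts have decided. If $y=0$, the epoch is timely, so only epochs in $E$ are disrupted.

**The twin execution.** Let $A_k$ be the adversary that follows this strategy before epoch $k$ and then opens the same table, but owns $Y$ in place of $X$. It sends nothing and delivers every message in one round. This is allowed because $y\le c\le v$, and its epoch $k$ is timely.

The dealer does not know the owners. With the same random choices, the accounts in $Y^c$ therefore behave identically in the two executions until all of them have decided. Call epoch $k$ *bad* if it fails in the twin execution. The honest accounts of the twin are exactly $Y^c$, so this depends only on their behavior. The attack reaches epoch $k$ and finds it bad with probability at most $\delta_0$.

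**One epoch's gain.** If the epoch is not bad, let $w$ be the table decided by $Y^c$. If it is bad, let $w$ give $(1-\lambda)/N$ to each account in $Y$ and split the remainder equally among $Y^c$. This second case is only an accounting device.

Condition on what $A$ saw before the epoch. Since $y\le\kappa$, Definition 1 applied to $A_k$ gives $\mathbb E\,w(Y)\le(1-\lambda)y$. No account's behavior depends on $X$, so $w$ is independent of $X$. Hence
$$\mathbb E\,w(X)=\frac{v}{1-y}\big(1-\mathbb E\,w(Y)\big)\ \ge\ v+\lambda\frac{vy}{1-y}.\tag{2}$$
If the epoch is not bad and does not fail, then $v_k=w(X)$, because an honest account decided $w$.

**A supermartingale.** Put
$$Z_0=\frac{1-\alpha}{1-c_0},\qquad Z_k=\frac{1-w(X)}{1-c_k}.$$
Freeze $Z$ after the first epoch that is bad, fails, or has $Z_k>1$. Until then $v_k\ge c_k$, so the attack continues.

We claim that $Z$ is a supermartingale. If $y=0$, then $c_k=c$ and the claim follows from (2). If $y>0$, then
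$$\frac{v}{1-v}\cdot\frac{y}{1-y}\ \ge\ \frac{c}{1-c}\cdot\frac{m}{1-m}.\tag{3}$$
Indeed, if $y=m$, this follows from $v\ge c$. Otherwise $y=(1-v)/2<1/3$, so $v>1/3$. The left side is then $v/(1+v)>1/4$, and the right side is at most $1/4$.

By (2), (3) and $c_k\le F_k(c)$,
$$\mathbb E[1-w(X)]\le(1-v)\Big(1-\frac{\lambda cm}{(1-c)(1-m)}\Big)=(1-v)\frac{1-F_k(c)}{1-c}\le(1-v)\frac{1-c_k}{1-c}.$$
This proves the claim.

The maximal inequality for nonnegative supermartingales now gives
$$\mathbb P\big(\max_{k\le K}Z_k>1\big)\le Z_0\le1-(\alpha-c_0).$$

Under the theorem's extra condition, $w(X)$ lies in $[(1-\lambda)v,\ (1-\lambda)v+\lambda]$, also when the epoch is bad. Given the past, $Z_k$ then lies in an interval of length at most $\ell_k=3\lambda_k/2$. The maximal Azuma–Hoeffding inequality states that
$$\mathbb P\big(\max_{k\le K}Z_k\ge Z_0+t\big)\le\exp\Big(-2t^2\Big/\sum_{k\le K}\ell_k^2\Big).$$
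Take $t=\alpha-c_0\le1-Z_0$. The bound is read as zero if every $\ell_k$ vanishes.

For either value of $p$, then, with probability at least $p-K\delta_0$ the process $Z$ never exceeds 1 and no epoch is bad. On this event, either an epoch has already failed or $v_K\ge1/3$.

**The last epoch.** If $v_K\ge1/3$, the adversary opens epoch $K+1$ with three accounts $P,Q,X$ of weight $1/3$ each, and owns $X$. The inputs of $P$ and $Q$ are 0 and 1. From the initial state of $X$, it runs two copies of the protocol. One has input 0 and communicates only with $P$. The other has input 1 and communicates only with $Q$. These messages take one round. Messages between $P$ and $Q$ are held until both have decided.

The view of $P$ is its view in a timely epoch in which $X$ is honest with input 0, while the adversary owns $Q$ and is silent. That execution is also produced by an $(\alpha,E)$-adversary, and it fails unless $P$ decides 0. So the probability of reaching this epoch without $P$ then deciding 0 is at most $\delta_0$. The same holds for $Q$ and the bit 1. Outside these two events, $P$ and $Q$ decide differently. The total failure probability is at least $p-(K+2)\delta_0$. ∎

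### B Proof of Theorem 4

We prove by induction that, while $b_k<1/3$,
$$v_k\le a_k,\qquad v_k\le b_k,\tag{4}$$
and that, if also $b_k\le\kappa$,
$$(1-2b_k)\Big(\frac1{b_k}-\frac1{a_k}\Big)\ \le\ 1-\frac{v_k}{a_k}.\tag{5}$$
Inequality (5) says that the counter can run ahead of $b_k$ only if the adversary has fallen behind the counter. All these statements hold for $k=0$.

Note that (5) and $v_k\le a_k$ together imply $v_k\le b_k$ whenever $b_k<1/3$. This is clear if $a_k\le b_k$. Otherwise, since $b_k\le1-2b_k$, inequality (5) gives $1-b_k/a_k\le1-v_k/a_k$.

**Basic properties.** Assume the statements for $k-1$, with $b_{k-1}<1/3$. Write $a=a_{k-1}$, $b=b_{k-1}$ and $\lambda=\lambda_k$. Let $v\le v_{k-1}$ be the opening fraction of $A$ in epoch $k$. The statements remain true with $v$ in place of $v_{k-1}$.

Since $v<1/3$, every agreement is correct. Since $\mu\le\lambda<1$, honest accounts keep positive weight. So the epoch does not fail. When $s=1$, put $\sigma=0$ and $g=1$. In all cases no weight grows by more than the factor $g$, so
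$$v_k\le gv\le ga=a_k.\tag{6}$$

In a timely epoch, all honest accounts receive all honest heartbeats. Every honest account is therefore present, and every silent account is absent. Hence honest accounts do not lose weight, and
$$1-v_k=g(1-v).\tag{7}$$
Moreover $s\le v\le a$. If $v\le\kappa$, then $\sigma=s$ and $\mu=\lambda$. This proves the theorem's claims about epoch $k$. It remains to prove (4) and (5) at index $k$, assuming $b_k<1/3$.

**The case $b>\kappa$.** Here (5) is not required. If the epoch is timely, (7) gives $v_k\le v\le b=b_k$. If it is disrupted, then $g\le1+\lambda\kappa/(1-\kappa)=b_k/b$, so $v_k\le gv\le b_k$.

**The case $b\le\kappa$.** We prove the inequality in (5), whether or not $b_k\le\kappa$. By (6) and the note above, this completes the induction. Put
$$x=\frac va,\qquad d=\frac1b-\frac1a,\qquad x'=\frac{v_k}{a_k},\qquad d'=\frac1{b_k}-\frac1{a_k},\qquad\eta=\frac1a-\frac1{a_k}\ge0.$$
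The induction hypothesis gives
$$(1-2b)\max\{d,0\}\le1-x.\tag{8}$$

*Timely epoch.* Here $b_k=b$, so $d'=d+\eta$. By (7), $(1-v_k)/a_k=(1-v)/a$, so $x'=x-\eta$. Therefore
$$(1-2b)d'\le1-x+\eta=1-x'.$$

*Disrupted epoch.* By (6), $x'\le x$. By (8), it suffices to show that
$$(1-2b_k)\,d'\le(1-2b)\max\{d,0\}.\tag{9}$$
Define the nondecreasing function
$$\varphi(t)=\frac{\lambda}{1-(1-\lambda)t},\qquad\text{which satisfies}\qquad 1-\Big(1+\frac{\lambda t}{1-t}\Big)^{-1}=t\,\varphi(t).$$
This identity, together with $\sigma\le a$, gives
$$\frac1b-\frac1{b_k}=\varphi(b),\qquad \eta=\frac\sigma a\,\varphi(\sigma)\le\varphi(\sigma).\tag{10}$$
Hence $d'\le d+\varphi(\sigma)-\varphi(b)$. If $\sigma\le b$, then $d'\le d$, and (9) follows from $0<1-2b_k\le1-2b$.

Now suppose that $\sigma>b$. Since $\sigma\le a$, we have $d>0$ and
$$\sigma-b=\sigma b\Big(\frac1b-\frac1\sigma\Big)\le\sigma bd.$$
We also have $\sigma\le2b$. If $b\ge1/6$, this holds because $\sigma\le1/3$. If $b<1/6$, then (8) gives $d\le1/(1-2b)\le1/(2b)$, so $a\le2b$. It follows that
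$$\varphi(\sigma)-\varphi(b)=\frac{\lambda(1-\lambda)(\sigma-b)}{(1-(1-\lambda)\sigma)(1-(1-\lambda)b)}\le\frac{\lambda\sigma bd}{(1-\sigma)(1-b)}\le\zeta d,$$
where
$$\zeta=\frac{2\lambda b^2}{(1-b)(1-2b)}.$$
Finally, $b_k=b+\lambda b^2/(1-b)$ gives $1-2b_k=(1-2b)(1-\zeta)$, which is positive. Thus
$$(1-2b_k)\,d'\le(1-2b)(1-\zeta)(1+\zeta)\,d\le(1-2b)\,d,$$
which is (9). ∎

### C Proof of Corollary 5

(a) For $k\in E$,
$$1+\lambda_k\min\{\alpha,\kappa\}\le\frac{b_k}{b_{k-1}}\le1+\frac{\lambda_k}2.$$
If $\Lambda=\infty$, then $b_k\to\infty$ for every $\alpha>0$. Otherwise $b_k\le\alpha e^{\Lambda/2}$ for all $k$. Apply Theorem 2.

(b) Consider a step of (1) from $b<1/3$ to $b'=F_k(b)$, and write $\lambda=\lambda_k$. Then $b'<1/2$. By (10), the step lowers $z=1/b$ by $\varphi(b)$, and
$$\lambda\le\varphi(b)\le\frac{\lambda}{1-b}\le\frac{3\lambda}2.$$
Theorem 2 therefore gives $3+\Lambda\le1/\alpha^*\le3+3\Lambda/2$.

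The function $H(z)=z-\ln z$ is increasing and convex for $z>1$, and $H'(1/b)=1-b$. So the step lowers $H$ by at most $(1-b)\varphi(b)\le\lambda$. Consequently the sequence stays below $1/3$ whenever $\alpha<1/3$ and $H(1/\alpha)>H(3)+\Lambda$. Hence $H(1/\alpha^*)\le H(3)+\Lambda$, that is,
$$\frac1{\alpha^*}\le3+\Lambda+\ln\frac1{3\alpha^*}\le3+\Lambda+\ln(1+\Lambda/2).$$

(c) By convexity, the same step lowers $H$ by at least $(1-b')\varphi(b)=\lambda(1-O(\lambda))$, uniformly in $b<1/3$. With the upper estimate from (b), this gives
$$H(1/\alpha^*)=H(3)+T\lambda\,(1-O(\lambda)),\qquad\lambda=1-(1+R)^{-1/T}.$$
As $T\to\infty$, we have $\lambda\to0$ and $T\lambda\to\ln(1+R)$. The claim follows because $H$ has a continuous inverse on $[3,\infty)$. ∎
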